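# Integration of Subdifferentially Regular Functions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

We study the recovery of an extended-real-valued function on $\mathbb R^n$ from its limiting subgradients when all of them are regular (Fréchet) subgradients. We assume that the function is subdifferentially continuous, has a closed subgradient graph and obeys the chain rule along curves. Neither prox-regularity nor convexity of the domain is required. We prove that if two such functions have the same subgradients, then their difference takes only countably many values. In particular, two regular functions that are continuous on a closed connected domain, and have the same nonempty subgradient sets there, differ by a constant. This is false in separable Hilbert space, even when all subgradients are proximal. For a function $f$ on $\mathbb R^n$ satisfying our assumptions, we also describe all l.s.c. functions whose subgradients are among those of $f$. It follows that $f$ is determined up to a constant exactly when no jump can be inserted in it without changing its subgradients.

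*Keywords:* Integration of subgradients, subdifferential regularity, prox-regularity, subdifferential continuity, subgradient flows, Whitney arcs.

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 26B05, 34A60.

## 1. Introduction and main results

To what extent is a function known once its subgradients are known? We write $\partial f$ for the limiting subdifferential, $\hat\partial f$ for the regular one and $\partial_p f$ for the proximal one; see [18]. The indicator of a set $A$ is $\delta_A$. We call $f$ *integrable* if every lower semicontinuous (l.s.c.) function $g$ with $\partial g=\partial f$ equals $f$ plus a constant.

The classical positive results, due to Moreau and Rockafellar, concern convex functions and Clarke regular locally Lipschitzian functions; see [16], [17]. General Lipschitzian functions need not be integrable [4]. When the value $+\infty$ is allowed, the shape of the domain creates a further obstruction.

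**Example 1.1 (after Whitney [23]).** By Assouad's embedding theorem [3], there are $d$, $L>0$ and a continuous map $\gamma:[0,1]\to\mathbb R^d$ such that
$$|s-s'|\le L\|\gamma(s)-\gamma(s')\|^4\quad\text{for all } s,s'. \tag{1}$$
Let $\Gamma=\gamma([0,1])$ and $\varphi(\gamma(s))=s$. By (1), the functions $\delta_\Gamma$ and $\varphi+\delta_\Gamma$ have the same proximal subgradients, and hence the same limiting ones. Both are continuous on the connected set $\Gamma$ and have $0$ as a subgradient at each of its points. Yet their difference takes every value in $[0,1]$. Compact sets carrying Whitney's phenomenon are characterized in [1].

Earlier theorems exclude such domains by hypothesis. Thibault and Zagrodny [21] and Lassonde [10] work with convex domains, and Thibault and Zlateva [22] with regular directionally Lipschitzian functions. The results on primal-lower-nice functions [14], [5], [9] use quadratic estimates that are uniform from point to point.

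Boralugoda and Poliquin [6] required such estimates only near one pair $(\bar x,\bar v)$. Recall from [15] that $f$ is *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if, for some $r>0$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac r2\|y-x\|^2 \tag{2}$$
whenever $v\in\partial f(x)$ and $(x,y,v,f(x))$ is close to $(\bar x,\bar x,\bar v,f(\bar x))$. They considered two functions on a Hilbert space that are prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$ and have the same subgradients near $\bar x$. They proved that the difference is constant on the set of points near $\bar x$ having a subgradient near $\bar v$. They also gave examples of jumps that the subgradients do not detect.

We show that in $\mathbb R^n$ a pointwise first-order condition is enough to exclude Whitney's phenomenon, and that in the class defined below every failure of integrability comes from undetected jumps.

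Let $\Omega\subset\mathbb R^n$ be open. Functions are proper and l.s.c. from $\Omega$ to $\mathbb R\cup\{+\infty\}$, and closedness is relative to $\Omega$. By a *curve* we mean an absolutely continuous map $x:[0,T]\to\Omega$ with $x'\in L^2$.

We say that $f$ is *regular* if $\partial f=\hat\partial f$. It is *regular around* $(\bar x,\bar v)\in\operatorname{gph}\partial f$ if $v\in\hat\partial f(x)$ for all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$. Every Clarke regular function is regular. A regular function can be nowhere prox-regular, as is any $C^1$ function on $\mathbb R$ whose derivative is nowhere differentiable.

We call $f$ *admissible* if it has the following two properties.

**(A1)** The set $\operatorname{gph}\partial f$ is closed in $\Omega\times\mathbb R^n$, and $(x,v)\mapsto f(x)$ is continuous on it (subdifferential continuity).

**(A2)** If $x$ is a curve and $w\in L^2$ satisfies $w(t)\in\partial f(x(t))$ a.e., then $f$ is finite along $x$ and
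$$f(x(T))-f(x(0))=\int_0^T\langle w,x'\rangle\,dt .$$

Conditions of this kind are standard in the theory of gradient flows [2], [19]. Every l.s.c. convex function on $\mathbb R^n$ is admissible, (A2) being [7, Lemme 3.3]. So is every regular function that is continuous on a closed domain and has a subgradient at all but countably many of its points (Proposition 2.1).

**Theorem 1.2.** *Let $f_1$ and $f_2$ be admissible on $\Omega\subset\mathbb R^n$, with $\partial f_1=\partial f_2$. Then they have the same domain, and the following hold.*

(a) *If $f_1$ is regular, then $f_2-f_1$ takes at most countably many values on the domain. Hence it is constant on every connected subset of the domain on which it is continuous.*

(b) *If $f_1$ is regular around $(\bar x,\bar v)$, then for some $\varepsilon>0$ the difference takes at most countably many values on*
$$\{x:\ \|x-\bar x\|<\varepsilon,\ f_1(x)<f_1(\bar x)+\varepsilon\}.$$

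(c) *If $f_1$ is prox-regular at $\bar x$ for some $\bar v$, then the difference is constant on a set of this form.*

Together with Proposition 2.1, part (a) gives a statement that does not mention the chain rule.

**Corollary 1.3.** *Let $C$ be a closed connected subset of $\Omega\subset\mathbb R^n$. Let $f_1,f_2$ be regular functions with domain $C$ that are continuous on $C$. If $\partial f_1=\partial f_2$, and these sets are nonempty at all but countably many points of $C$, then $f_2=f_1+k$ for a constant $k$.*

For instance, a differentiable function whose gradient vanishes on a closed connected Clarke regular set is constant there. For prox-regular and amenable sets this follows from the almost straight paths of Lewis, Nicolae and Tian [12], who point out that Clarke regular sets need not contain such paths. Theorem 1.2 does not contain the theorem of [6], which holds in Hilbert spaces and does not assume admissibility.

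We next allow the second function to be arbitrary. A *primitive* of $\partial f$ is a proper l.s.c. function $g$ with $\partial g(x)\subset\partial f(x)$ for all $x$. A *sheet* of $f$ is a set $A\subset\operatorname{dom}f$ such that $f+\delta_A$ is l.s.c. and
$$\partial(f+\delta_A)(x)\subset\partial f(x)\quad\text{for all }x\in A .$$
The sheets $\emptyset$ and $\operatorname{dom}f$ are called *trivial*.

**Theorem 1.4.** *Let $f$ be regular and admissible on $\Omega\subset\mathbb R^n$.*

(a) *A proper l.s.c. function $g$ is a primitive of $\partial f$ if and only if $\operatorname{dom}g\subset\operatorname{dom}f$ and, for every $c\in\mathbb R$, the set $\{x\in\operatorname{dom}f: g(x)\le f(x)+c\}$ is a sheet.*

(b) *A set $A\subset\operatorname{dom}f$ with $f+\delta_A$ l.s.c. is a sheet if and only if, for all $x_0\in A$ and $v\in\mathbb R^n$, there are $T>0$ and a curve $x:[0,T]\to A$ with*
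$$x(0)=x_0,\qquad x'(t)\in v-\partial f(x(t))\quad\text{a.e.}$$

(c) *There is a countable set $D$ such that any two primitives of $\partial f$ that agree on $D$ are equal.*

(d) *The following are equivalent:*

* (i) *every primitive of $\partial f$ is $f$ plus a constant;*
* (ii) *$f$ is integrable;*
* (iii) *$f$ has only the trivial sheets.*

*If $A$ is a nontrivial sheet, then the function equal to $f$ on $A$ and to $f+1$ elsewhere is l.s.c. and has exactly the same subgradients as $f$.*

**Example 1.5 (an undetected jump).** Consider $f(x)=\sqrt{\max\{x,0\}}$ on $\mathbb R$, from [6, Example 1.4]. It is regular and admissible, with $\partial f(0)=[0,\infty)$. A sheet $A$ has no boundary point other than $0$, since $\partial(f+\delta_A)$ is unbounded at each finite endpoint of a complementary interval. The sets $\{0\}$ and $[0,\infty)$ produce negative subgradients at $0$. The only nontrivial sheet is therefore $(-\infty,0]$. By Theorem 1.4, the l.s.c. functions with the same subgradients as $f$ are precisely $f+a+b\,1_{(0,\infty)}$, with $a\in\mathbb R$ and $b\ge0$.

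The remaining examples show the limits of these results. Regularity cannot be omitted from Theorem 1.2(a), because the functions of Example 1.1 are admissible. Indeed, (1) shows that $\varphi$ is absolutely continuous with derivative zero along any curve in $\Gamma$, so all such curves are constant.

**Example 1.6 (infinitely many constants).** Let $C=\{0\}\cup\{1/k:k\ge1\}$. For $i=1,2$, let $f_i(x)=i\sqrt x$ on $C$ and $f_i=+\infty$ elsewhere. Both functions are regular and admissible, with $\partial f_i=\mathbb R$ on $C$. Their difference takes infinitely many values in every neighborhood of $0$.

**Example 1.7 (necessity of the chain rule).** Let $K$ be the middle-thirds Cantor set, and let $\theta$ be the Cantor function, extended by constants to $\mathbb R$. Put
$$f_1(x)=\int_0^x\operatorname{dist}(t,K)^{-1/4}\,dt,\qquad f_2=f_1+\theta .$$
The integral is finite because $2<3^{3/4}$. Off $K$ the two functions have the same continuous derivative, which tends to $+\infty$ at $K$. At points of $K$ both have derivative $+\infty$, and neither has a subgradient. So both are continuous, regular and satisfy (A1), and $\partial f_1=\partial f_2$. Their difference takes every value in $[0,1]$.

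The conclusion of Theorem 1.4(a) also fails for $f=f_2$ and $g=f_1$: the set $\{g\le f-\frac12\}=[\frac13,\infty)$ is not a sheet.

**Example 1.8 (necessity of finite dimension).** Take $\gamma$ as in Example 1.1, a dense sequence of distinct points $s_k\in[0,1]$, and $z_k=\gamma(s_k)$. Let $(e_k)$ be the usual basis of $\ell^2$. In $H=\mathbb R^d\times\mathbb R\times\ell^2$ put
$$\Gamma_0=\Gamma\times\{0\}\times\{0\},\qquad S_k=\{(u,t,t^2e_k):\ t\ge\|u-z_k\|^2\},\qquad C=\Gamma_0\cup\bigcup_kS_k .$$
The sets $S_k$ are closed, connected and pairwise disjoint, and $S_k$ meets $\Gamma_0$ only at $(z_k,0,0)$. A convergent sequence taken from distinct sets $S_k$ has $t\to0$, so its limit lies in $\Gamma_0$. Thus $C$ is closed and connected.

We claim that every limiting normal to $C$, defined by weak sequential limits, is proximal. Near a point with $t>0$, the set $C$ coincides with one $S_k$. This is the image of a closed convex set under the smooth diffeomorphism $(u,t,y)\mapsto(u,t,y+t^2e_k)$, so the claim holds there.

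Now let $p\in\Gamma_0$. Every vector $(0,\tau,q)$ with $\tau\le0$ is a proximal normal at $p$, since its inner product with $p'-p$ is at most $\|q\|\,\|p'-p\|^2$ for $p'\in C$. To see that there are no other limiting normals, fix $\xi\in\mathbb R^d$. At $(u,t,t^2e_k)\in S_k$ the vectors
$$(0,1,2te_k)\quad\text{and}\quad(\xi,\beta,2t\beta e_k),\qquad\text{where }\beta=2\langle u-z_k,\xi\rangle,$$
are tangent to $C$. Since $|\beta|\le2\sqrt t\,\|\xi\|$, they converge in norm to $(0,1,0)$ and $(\xi,0,0)$ as $t\to0$, uniformly in $k$. These two limit vectors are themselves tangent at every $(z,0,0)\in\Gamma_0$. This is shown by the points
$$(z_k,\lambda,\lambda^2e_k)\quad\text{and}\quad(z_k+\lambda\xi,\ \lambda^2\|\xi\|^2,\ \lambda^4\|\xi\|^4e_k),$$
where $\lambda\downarrow0$ and $k$ is chosen with $\|z_k-z\|\le\lambda^2$. Hence a limiting normal at $p$ has nonpositive inner product with $(0,1,0)$ and with every $(\xi,0,0)$. This proves the claim.

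Define $\varphi=s_k$ on $S_k$ and $\varphi(\gamma(s),0,0)=s$. This function is locally constant on $C\setminus\Gamma_0$. If $p=(z,0,0)\in\Gamma_0$ and $p'\in S_k$ are at distance $\rho\le1$, then $\|z_k-z\|\le2\sqrt\rho$, and (1) gives $|\varphi(p')-\varphi(p)|\le16L\rho^2$. The same bound holds for $p'\in\Gamma_0$.

Consequently $\delta_C$ and $\varphi+\delta_C$ are continuous on $C$ and have the same nonempty subgradient sets, consisting entirely of proximal subgradients. Their difference takes every value in $[0,1]$. So Corollary 1.3 fails in $H$.

## 2. Proofs of the main results

We first use descent curves to show that level sets and sublevel sets of the differences in question are sheets. We then show that regularity leaves room for only countably many disjoint sheets.

The curves come from De Giorgi's minimizing movements, as developed in [2] and [19]. The idea of comparing two functions along the descent of one of them is taken from work on determination by slopes [13], [8]. The counting argument combines a category argument in the style of Saks [20] with the $\mathcal{VU}$-splitting of [11].

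We use three standard facts from [18, Chapters 8 and 10].

* The set $\hat\partial f(x)$ is closed and convex.
* Every $x\in\operatorname{dom}f$ is the limit of points $x_k\in\operatorname{dom}\partial f$ with $f(x_k)\to f(x)$.
* If $h$ is finite and convex and $f+h$ has a finite local minimum at $x$, then $0\in\partial f(x)+\partial h(x)$.

Under (A1), the inclusions defining primitives and sheets need only be checked for regular subgradients.

**Proposition 2.1.** *Let $f$ be regular, with closed domain, and continuous on that domain. If $\{f(x):x\in\operatorname{dom}f,\ \partial f(x)=\emptyset\}$ has Lebesgue measure zero, then $f$ is admissible.*

**Proof.** Property (A1) follows from the continuity of $f$ on its closed domain. Let $x$ and $w$ be as in (A2). The curve lies in $\operatorname{dom}f$, and $\psi=f\circ x$ is continuous.

For each integer $j\ge1$, the set of $t$ such that
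$$f(y)\ge f(x(t))-j\|y-x(t)\|\quad\text{for all } y\in\Omega \text{ with }\|y-x(t)\|<1/j$$
is closed. Cut it into finitely many compact pieces whose images under $x$ have diameter less than $1/j$. We obtain countably many compact sets $E$ such that $f$ is Lipschitzian on $x(E)$. By regularity, they cover all $t$ with $\partial f(x(t))\neq\emptyset$.

A Lipschitzian extension of $f|_{x(E)}$, composed with $x$, gives an absolutely continuous function $\psi_E$ equal to $\psi$ on $E$. For almost every $t\in E$, the maps $x$ and $\psi_E$ are differentiable at $t$, the set $E$ accumulates at $t$ from both sides, and $w(t)\in\hat\partial f(x(t))$. The subgradient inequality, used on both sides of $t$, gives $\psi_E'(t)=\langle w(t),x'(t)\rangle$.

Hence $\psi$ maps every measurable set $S\subset E$ onto a set of measure at most $\int_S|\langle w,x'\rangle|$. The times not covered by the sets $E$ have a null image. So for every interval $I$, the interval $\psi(I)$ has length at most $\int_I|\langle w,x'\rangle|$, and $\psi$ is absolutely continuous. Finally, $\psi'=\psi_E'$ a.e. on each $E$, and these sets cover almost all of $[0,T]$. This proves (A2). $\square$

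For $v\in\mathbb R^n$ write
$$f_v=f-\langle v,\cdot\rangle,\qquad g_v=g-\langle v,\cdot\rangle,\qquad m_v(x)=\operatorname{dist}(v,\partial f(x)),$$
with $m_v(x)=+\infty$ if $\partial f(x)=\emptyset$. Under (A1), the function $m_v$ is l.s.c.

A curve has *finite energy* if $m_v\circ x\in L^2$. This condition does not depend on $v$. For admissible $f$ and such a curve, we may apply (A2) to a measurable selection of nearest points to $v$ in $\partial f(x(t))$. It follows that $f\circ x$ is finite and continuous, and that
$$f_v(x(0))-f_v(x(t))\le\int_0^tm_v(x)\|x'\|\le\frac12\int_0^t\big(\|x'\|^2+m_v(x)^2\big). \tag{3}$$

**Lemma 2.2.** *Let $f$ be admissible, $g$ a primitive of $\partial f$, and $v\in\mathbb R^n$. Let $B\subset\Omega$ be a closed ball of radius $2r$, and let $x_0\in\operatorname{dom}g$ be within distance $r$ of its center. Choose $M>0$ with $g_v(x_0)\le\min_Bg_v+M$, and put $T=r^2/(8M)$. Then there is a curve $x:[0,T]\to B$ of finite energy with $x(0)=x_0$ and*
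$$g_v(x(t))+\frac12\int_0^t\big(\|x'\|^2+m_v(x)^2\big)\le g_v(x_0)\quad\text{for all }t. \tag{4}$$
*Consequently $x_0\in\operatorname{dom}f$, and*
$$(g-f)(x(t))\le(g-f)(x_0)\quad\text{for all }t. \tag{5}$$
*If $f$ is regular, then also $x'(t)\in v-\partial f(x(t))$ a.e.*

**Proof.** For $y\in B\cap\operatorname{dom}g$ and $\sigma>0$, let $J_\sigma y$ be a minimizer of $g_v+\|\cdot-y\|^2/(2\sigma)$ over $B$, and let $e(\sigma)$ be the minimum value. This value is concave in $1/\sigma$, hence locally Lipschitzian in $\sigma$. Where its derivative exists, it equals $-\|J_\sigma y-y\|^2/(2\sigma^2)$. Since $e(\sigma)\le g_v(y)$, integration gives De Giorgi's inequality
$$g_v(J_\tau y)+\frac{\|J_\tau y-y\|^2}{2\tau}+\int_0^\tau\frac{\|J_\sigma y-y\|^2}{2\sigma^2}\,d\sigma\le g_v(y). \tag{6}$$

For $N\ge2$ put $\tau=T/N$, $y_0=x_0$ and $y_{i+1}=J_\tau y_i$. Let $x_N$ be the piecewise affine curve with $x_N(i\tau)=y_i$. For $t=i\tau+\sigma$ with $0<\sigma\le\tau$, set
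$$\bar x_N(t)=y_{i+1},\qquad\tilde x_N(t)=J_\sigma y_i,\qquad p_N(t)=\|J_\sigma y_i-y_i\|/\sigma .$$
Summing (6) gives
$$g_v(y_j)+\frac12\int_0^{j\tau}\big(\|x_N'\|^2+p_N^2\big)\le g_v(x_0),\qquad 0\le j\le N. \tag{7}$$
In particular $\int_0^T\|x_N'\|^2\le2M$, so $\|y_i-x_0\|\le r/2$. Also $\|J_\sigma y_i-y_i\|\le\sqrt{2M\tau}<r/2$. All the minimizers used are therefore interior to $B$, and
$$v+(y_i-J_\sigma y_i)/\sigma\in\partial_pg(J_\sigma y_i)\subset\partial f(J_\sigma y_i).$$
This gives $p_N\ge m_v(\tilde x_N)$, and $u_N:=v-x_N'\in\partial f(\bar x_N)$ a.e.

Along a subsequence, $x_N$, $\bar x_N$ and $\tilde x_N$ converge uniformly to one curve $x$, and $x_N'\to x'$ weakly in $L^2$. Take $j=\lceil t/\tau\rceil$ in (7). Lower semicontinuity and Fatou's lemma yield (4). Thus $x$ has finite energy, and (5) follows from (3) and (4).

Suppose that $f$ is regular. The pairs $(u_N,\|u_N\|^{3/2})$ are bounded in $L^{4/3}$, so we may assume that they converge weakly to $(v-x',q)$ for some $q$. By Mazur's lemma, suitable convex combinations of their tails converge a.e.

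Fix a time $t$ at which this convergence holds, all the inclusions $u_N(t)\in\partial f(\bar x_N(t))$ hold, and $K=\partial f(x(t))$ is nonempty. For each $\varepsilon>0$ and all large $N$,
$$\operatorname{dist}(u_N(t),K)\le\varepsilon+\varepsilon\|u_N(t)\|^{3/2}.$$
Indeed, this is automatic when $\|u_N(t)\|$ exceeds a suitable constant, and below that constant it follows from the closedness of the graph. Since $K$ is closed and convex, taking convex combinations gives
$$\operatorname{dist}(v-x'(t),K)\le\varepsilon(1+q(t)).$$
As $\varepsilon$ is arbitrary, $v-x'(t)\in K$. $\square$

**Lemma 2.3.** *Let $f$ be admissible and $g$ a primitive of $\partial f$. For all real $c$ and $\alpha$, the set $\{g\le f+c\}\cap\{f\le\alpha\}$ is closed.*

**Proof.** Let $a_k$ belong to this set and converge to $a\in\Omega$. Then $f(a)\le\alpha$ and $g(a_k)\le\alpha+c$. For large $k$, apply Lemma 2.2 at $a_k$ with $v=0$, using one ball centered at $a$ and one constant $M$. We obtain curves $x_k$ on a common interval $[0,T]$ such that
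$$g(x_k(t))\le f(x_k(t))+c,\qquad\int_0^T\big(\|x_k'\|^2+m_0(x_k)^2\big)\le2M .$$
Pass to a subsequence converging uniformly to a curve $x$ with $x(0)=a$. By Fatou's lemma, $\ell(t)=\liminf_km_0(x_k(t))$ belongs to $L^2$. Since $m_0(x(t))\le\ell(t)$, the curve $x$ has finite energy, and $f\circ x$ is continuous.

If $\ell(t)<\infty$, then along a further subsequence the points $x_k(t)$ carry convergent subgradients. By (A1), $f(x_k(t))\to f(x(t))$ along that subsequence. Thus $g(x(t))\le f(x(t))+c$ for almost every $t$. Letting $t\downarrow0$ gives $g(a)\le f(a)+c$. $\square$

We now turn to the counting of sheets. The next two results do not use (A2).

**Lemma 2.4.** *Let $v\in\hat\partial f(z)$. Let $A_k$ be sheets containing points $x_k\to z$ with $f(x_k)\to f(z)$. Fix $\rho>0$ and an orthogonal projection $P$. Then for large $k$ there are $y_k\in A_k$ and $v_k\in\partial f(y_k)$ such that $y_k\to z$, $\|v_k-v\|\le3\rho$, and*
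$$P(y_k-z)\ne0\ \Longrightarrow\ \|P(v_k-v)\|\ge\rho .$$

**Proof.** On a small closed ball $B$ centered at $z$ we have
$$\Psi(y):=f_v(y)-f_v(z)+\rho\|y-z\|+2\rho\|P(y-z)\|\ \ge\ \tfrac\rho2\|y-z\| .$$
For large $k$, let $y_k$ minimize the l.s.c. function $\Psi+\delta_{A_k}$ over $B$. Since $\Psi(y_k)\le\Psi(x_k)\to0$, we have $y_k\to z$. Once $y_k$ is interior to $B$, the optimality condition gives
$$v_k:=v-\rho b_k-2\rho n_k\in\partial(f+\delta_{A_k})(y_k)\subset\partial f(y_k).$$
Here $\|b_k\|\le1$, $\|n_k\|\le1$ and $Pn_k=n_k$, and $\|n_k\|=1$ when $P(y_k-z)\neq0$. Both estimates follow. $\square$

Write $G=\operatorname{gph}\partial f$ and $\pi(x,v)=x$.

**Proposition 2.5.** *Let $f$ satisfy (A1). Let $W\subset\Omega\times\mathbb R^n$ be open, with $v\in\hat\partial f(x)$ for all $(x,v)\in G\cap W$. Then there is a countable set $D_W\subset\pi(G\cap W)$ that meets every sheet meeting $\pi(G\cap W)$.*

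**Proof.** Call an open set $W'\subset W$ *good* if some countable subset of $\pi(G\cap W)$ meets every sheet that meets $\pi(G\cap W')$. By the Lindelöf property, the union $W^*$ of all good sets is good. Let $D^*$ be a corresponding countable set. It suffices to show that
$$Z=(G\cap W)\setminus W^*$$
is empty. Suppose that it is not.

For $w\in\mathbb Q^n$ and positive rationals $\eta,r$, let $E(w,\eta,r)$ be the set of $(x,u)\in Z$ such that
$$f(y)\ge f(x)+\langle w,y-x\rangle-\eta\|y-x\|\quad\text{for all }y\in\Omega\text{ with }\|y-x\|<r .$$
These countably many sets are closed in $Z$, so their boundaries in $Z$ are nowhere dense. The space $Z$ is locally compact. By Baire's theorem, there is $(z,v)\in Z$ lying on none of these boundaries. Every set $E(w,\eta,r)$ containing $(z,v)$ is then a neighborhood of $(z,v)$ in $Z$.

Let $V$ be the linear span of $\hat\partial f(z)-v$, and let $P$ be the orthogonal projection onto $V^\perp$.

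*Claim 1.* If $(y,u)\in Z$ is close enough to $(z,v)$ and $P(y-z)=0$, then $y=z$.

*Proof of Claim 1.* We may assume that $V\ne\{0\}$. Put $w_0=v$, and choose $w_1,\dots,w_l\in\hat\partial f(z)$ such that the vectors $w_i-w_0$ form a basis of $V$. There is $\kappa>0$ with
$$\max_{i,j}\langle w_j-w_i,h\rangle\ge\kappa\|h\|\quad\text{for all }h\in V .$$
Fix a rational $\eta\in(0,\kappa/4)$ and rational vectors $w_i'$ with $\|w_i'-w_i\|\le\eta$. For a small rational $r$, the point $(z,v)$ belongs to every $E(w_i',2\eta,r)$. So do all nearby points $(y,u)$ of $Z$. Therefore, for $(y,u)\in Z$ close enough to $(z,v)$ and all $i,j$,
$$f(z)\ge f(y)+\langle w_i,z-y\rangle-3\eta\|y-z\|,$$
$$f(y)\ge f(z)+\langle w_j,y-z\rangle-\eta\|y-z\| .$$
Adding these gives $\langle w_j-w_i,y-z\rangle\le4\eta\|y-z\|$. If $y-z\in V$, this forces $y=z$.

*Claim 2.* Some open neighborhood of $(z,v)$ is good.

*Proof of Claim 2.* Otherwise there are sheets $A_k$ disjoint from $D^*\cup\{z\}$, and points $(x_k,u_k)\in G$ converging to $(z,v)$, with $x_k\in A_k$. By (A1), $f(x_k)\to f(z)$.

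Choose $\rho>0$ so small that the product of the closed balls of radius $3\rho$ about $z$ and $v$ lies in $W$ and in the neighborhood given by Claim 1. Take $y_k$ and $v_k$ from Lemma 2.4.

For large $k$ we have $(y_k,v_k)\in G\cap W$. This point is not in $W^*$, because $A_k$ misses $D^*$. It therefore lies in $Z$. Since $z\notin A_k$, Claim 1 gives $P(y_k-z)\ne0$, and hence $\|P(v_k-v)\|\ge\rho$.

Let $v_\infty$ be a cluster point of $(v_k)$. Then $\|P(v_\infty-v)\|\ge\rho$. On the other hand, $(z,v_\infty)\in G\cap W$, so $v_\infty\in\hat\partial f(z)$ and $P(v_\infty-v)=0$. This contradiction proves Claim 2.

Claim 2 puts $(z,v)$ in $W^*$, contrary to its choice. Thus $Z=\emptyset$. $\square$

**Proof of Theorem 1.2.** Each function is a primitive of the subdifferential of the other. By Lemma 2.2, their domains are equal. Write $f=f_1$ and
$$L_c=\{x\in\operatorname{dom}f:\ f_2(x)=f_1(x)+c\}.$$

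*Claim.* Every $L_c$ is a sheet of $f$.

*Proof of the Claim.* The set $L_c\cap\{f\le\alpha\}$ is the intersection of
$$\{f_2\le f_1+c\}\cap\{f_1\le\alpha\}\quad\text{and}\quad\{f_1\le f_2-c\}\cap\{f_2\le\alpha+c\}.$$
Both are closed by Lemma 2.3, so $f+\delta_{L_c}$ is l.s.c.

Let $x_0\in L_c$ and $v\notin\partial f(x_0)$. Then $m_v\ge\eta>0$ near $x_0$ for some $\eta$. Apply Lemma 2.2 with $g=f$. By (A2), the functions $f_1$ and $f_2$ have the same increments along the resulting curve, so it stays in $L_c$. For small $t>0$, inequality (4) gives
$$f_v(x(t))-f_v(x_0)\le-\frac12\int_0^t\big(\|x'\|^2+\eta^2\big)\le-\eta\|x(t)-x_0\| .$$
The middle term is negative, so $x(t)\ne x_0$. Hence $v\notin\hat\partial(f+\delta_{L_c})(x_0)$, which proves the Claim.

(a) Apply Proposition 2.5 with $W=\Omega\times\mathbb R^n$. Every nonempty sheet $A$ meets $\pi(G)$, because $f+\delta_A$ has a subgradient somewhere. So every nonempty $L_c$ meets the countable set $D_W$. The sets $L_c$ are disjoint, so only countably many are nonempty. The last assertion follows because a countable connected subset of $\mathbb R$ has at most one point.

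(b) Let $W$ be an open neighborhood of $(\bar x,\bar v)$ to which Proposition 2.5 applies. Only countably many $L_c$ meet $\pi(G\cap W)$. If (b) were false, there would be points $x_k\to\bar x$ with $f(x_k)\to f(\bar x)$, lying in level sets that miss $\pi(G\cap W)$. This contradicts Lemma 2.4, applied with $P=0$ and small $\rho$.

(c) Let $x_k\to\bar x$ with $f(x_k)\to f(\bar x)$, and let $A_k$ be the level set containing $x_k$. It suffices to show that $\bar x\in A_k$ for large $k$.

With $r$ as in (2), let $y_k$ minimize $f_{\bar v}+r\|\cdot-\bar x\|^2+\delta_{A_k}$ over a fixed small closed ball centered at $\bar x$. Comparison with $x_k$, together with (2), gives $y_k\to\bar x$. For large $k$ we then have
$$v_k:=\bar v-2r(y_k-\bar x)\in\partial f(y_k),$$
and $f(y_k)\to f(\bar x)$ by (A1). Adding the inequalities (2) for the pairs $(y_k,v_k)$ and $(\bar x,\bar v)$ yields
$$-2r\|y_k-\bar x\|^2\ge-r\|y_k-\bar x\|^2 .$$
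Hence $\bar x=y_k\in A_k$. $\square$

**Proof of Theorem 1.4.** We begin with (b).

(b) If $A$ is a nonempty sheet, apply Lemma 2.2 to $g=f+\delta_A$. The resulting curve solves the inclusion, and it stays in $A$ by (4).

Conversely, suppose that the curves exist. Let $x_0\in A$ and $v\notin\partial f(x_0)$, and take a corresponding curve. There is $\eta>0$ such that $\|x'\|\ge m_v(x)\ge\eta$ a.e. on an initial interval. Applying (A2) with $w=v-x'$ gives, for small $t>0$,
$$f_v(x(t))-f_v(x_0)=-\int_0^t\|x'\|^2\le-\eta\|x(t)-x_0\| .$$
The integral is positive, so $x(t)\ne x_0$. Thus $v\notin\hat\partial(f+\delta_A)(x_0)$, and $A$ is a sheet.

(a) Write $A_c(g)=\{x\in\operatorname{dom}f:g(x)\le f(x)+c\}$. Let $g$ be a primitive. Then $\operatorname{dom}g\subset\operatorname{dom}f$ by Lemma 2.2, and $f+\delta_{A_c(g)}$ is l.s.c. by Lemma 2.3. By (5), the curves of Lemma 2.2 that start in $A_c(g)$ stay there. So $A_c(g)$ is a sheet, by (b).

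Conversely, suppose that $g$ satisfies the stated conditions. Let $v\in\hat\partial g(x)$ and $c=g(x)-f(x)$. We have $f+\delta_{A_c(g)}+c\ge g$, with equality at $x$. Therefore
$$v\in\hat\partial(f+\delta_{A_c(g)})(x)\subset\partial f(x).$$

(c) Let $D$ be the union of the sets $D_W$ of Proposition 2.5, as $W$ runs through a countable base of $\Omega\times\mathbb R^n$.

Every point $x$ of a sheet $A$ is a limit of points $a_k\in A\cap D$ with $f(a_k)\to f(x)$. When there is $v\in\partial f(x)$, this follows by letting $W$ shrink to $(x,v)$ and using (A1). Any other point of $A$ can be approximated, with convergence of the values of $f$, by points of $\operatorname{dom}\partial(f+\delta_A)\subset A\cap\operatorname{dom}\partial f$.

Now let the primitives $g$ and $\tilde g$ agree on $D$, and let $x\in A_c(g)$. The approximating points $a_k\in A_c(g)\cap D$ belong to $A_c(\tilde g)$, and so does $x$, by Lemma 2.3. By symmetry, $A_c(g)=A_c(\tilde g)$ for all $c$. Both functions equal $+\infty$ outside $\operatorname{dom}f$, so $g=\tilde g$.

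(d) Clearly (i) implies (ii). Under (iii), part (a) shows that for each primitive $g$, every $A_c(g)$ is empty or equal to $\operatorname{dom}f$. Since $g$ is proper, $g-f$ is a finite constant on $\operatorname{dom}f$. This gives (i).

It remains to prove the last assertion, which also shows that (ii) implies (iii). Let $A$ be a nontrivial sheet. The function in question is $g=\min\{f+\delta_A,f+1\}$, so it is l.s.c.

Let $x\in A$. Near $x$ we have $f>f(x)-\frac12$, so there $g$ and $f+\delta_A$ agree wherever either is less than $f(x)+\frac12$. Hence $\partial g(x)=\partial(f+\delta_A)(x)$. This set is contained in $\partial f(x)$, and it contains $\hat\partial f(x)=\partial f(x)$.

Let $x\in\operatorname{dom}f\setminus A$. A neighborhood of $x$ misses the closed set $A\cap\{f\le f(x)+2\}$. In that neighborhood, $g$ and $f+1$ agree wherever either is less than $f(x)+2$. Again $\partial g(x)=\partial f(x)$.

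Outside $\operatorname{dom}f$ both subdifferentials are empty. Thus $\partial g=\partial f$, while $g-f$ takes both values $0$ and $1$. $\square$

## References

[1] R. J. Aliaga, C. Gartland, C. Petitjean, A. Procházka: Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions, Trans. Amer. Math. Soc. 375 (2022) 3529–3567.

[2] L. Ambrosio, N. Gigli, G. Savaré: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkhäuser, Basel (2008).

[3] P. Assouad: Plongements lipschitziens dans $\mathbb R^n$, Bull. Soc. Math. France 111 (1983) 429–448.

[4] J. Benoist: Intégration du sous-différentiel proximal: un contre-exemple, Canad. J. Math. 50 (1998) 242–265.

[5] F. Bernard, L. Thibault, D. Zagrodny: Integration of primal lower nice functions in Hilbert spaces, J. Optim. Theory Appl. 124 (2005) 561–579.

[6] S. Boralugoda, R. A. Poliquin: Local integration of prox-regular functions in Hilbert spaces, J. Convex Analysis 13 (2006) 27–36.

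[7] H. Brézis: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).

[8] A. Daniilidis, D. Salas: Determination of functions by metric slopes, arXiv:2109.13721.

[9] M. Ivanov, M. Konstantinov, N. Zlateva: Subdifferential determination of a primal lower regular function on a Banach space, arXiv:2502.13466.

[10] M. Lassonde: Links between functions and subdifferentials, arXiv:1802.06303.

[11] C. Lemaréchal, F. Oustry, C. Sagastizábal: The $\mathcal U$-Lagrangian of a convex function, Trans. Amer. Math. Soc. 352 (2000) 711–729.

[12] A. S. Lewis, A. Nicolae, T. Tian: Local geometry of feasible regions via smooth paths, arXiv:2408.06984.

[13] P. Pérez-Aros, D. Salas, E. Vilches: Determination of convex functions via subgradients of minimal norm, Math. Program. 190 (2021) 561–583.

[14] R. A. Poliquin: Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991) 385–398.

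[15] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[16] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970) 209–216.

[17] R. T. Rockafellar: Favorable classes of Lipschitz continuous functions in subgradient optimization, in: Progress in Nondifferentiable Optimization, IIASA, Laxenburg (1982) 125–143.

[18] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[19] R. Rossi, G. Savaré: Gradient flows of non convex functionals in Hilbert spaces and applications, ESAIM Control Optim. Calc. Var. 12 (2006) 564–614.

[20] S. Saks: Theory of the Integral, 2nd ed., Monografie Matematyczne 7, Warsaw (1937).

[21] L. Thibault, D. Zagrodny: Subdifferential determination of essentially directionally smooth functions in Banach space, SIAM J. Optim. 20 (2010) 2300–2326.

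[22] L. Thibault, N. Zlateva: Integrability of subdifferentials of directionally Lipschitz functions, Proc. Amer. Math. Soc. 133 (2005) 2939–2948.

[23] H. Whitney: A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.
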